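# A SHORT PROOF OF THE DUALITY THEOREM FOR QUADRATIC PROGRAMMING IN ORIENTED MATROIDS

Claude

*Autonomous unpublished manuscript*

The duality theorem of quadratic programming holds in bisymmetric positive semidefinite oriented matroids. Todd proved it by lexicographic pivoting, and Klafszky and Terlaky by a criss-cross method. Fukuda and Terlaky proved its complementarity part by an induction with four cases.

Here an induction with a single case is presented. A feasible circuit that is not complementary misses some complementary pair altogether. If this pair is removed, then both subproblems stay feasible, and one elimination finishes the argument. The Farkas lemma and a direct argument on cocircuits then give the full theorem. Finally the sufficient and the positive definite cases are discussed.

*AMS subject classification:* 05B35, 52C40, 90C33.

## 1. Introduction

A feasible linear complementarity problem (LCP) with a positive semidefinite matrix has a solution. This fact, due to Cottle [4] and Lemke [10], lies behind the duality theory of linear and convex quadratic programming (LP and QP). Oriented matroids (OM) were introduced by Bland and Las Vergnas [3] and by Folkman and Lawrence [6], and Bland [2] carried LP duality over to them.

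Morris and Todd [11] defined symmetry and positive semidefiniteness for OMs. Todd [12] proved the duality theorem of OM-QP by combining Lemke's method with lexicographic extensions. Klafszky and Terlaky [9] derived it from the finiteness of a criss-cross method. Their proof rests on the sign structure of complementary tableaux and excludes four possible ways of cycling.

The simplest earlier argument known to us is the inductive proof of Fukuda and Terlaky [8]; see Fukuda and Matsui [7] for such proofs in LP. In our terms, it removes an arbitrary complementary pair in the two possible ways. Each of the two subproblems returns either a cycle or a cocycle, and the four combinations are treated one by one. This works for all sufficient OMs and gives a complementary certificate of infeasibility. The theorem of [9] says more, namely that the certificate avoids one of the two halves of the ground set, and this needs a further argument.

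The idea of the present paper is to *choose* the pair. With $n$ pairs, a feasible circuit has at most $n$ elements in them. So it is either a solution or it vanishes on a whole pair. In the second case both subproblems belonging to that pair are feasible. Consequently no cocycle appears in the induction, and three of the four cases disappear. Infeasibility is dealt with once, by the ordinary Farkas lemma, whose short proof is included. No pivot rule, tableau or extension is needed, and no result on complementarity is quoted.

Several ingredients are not new. The two subproblems are those of [8], and the elimination step is common to [8] and to case A–C of [9]. That a noncomplementary basic solution leaves out a pair is familiar from Lemke's method [10]. Lemma 3.3 and Theorem 3.4 are tableau-free forms of structural facts going back to [11] (compare [9, Theorem 2.6 and Lemma 2.11]). Our contribution is the use of the missing pair to keep the induction among feasible problems.

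The second section contains the definitions and the Main Theorem, and the third section contains its proof. In the fourth section a modification and a special case are given.

**Oriented matroids, basic properties.** A *signed set* $X$ is regarded as a vector with entries $+1,-1,0$. Its positive part, negative part and support are $X^+$, $X^-$ and $\underline X$. The *composition* $X\circ X'$ agrees with $X$ on $\underline X$ and with $X'$ elsewhere. Compositions of oriented circuits are called *cycles*, and compositions of oriented cocircuits are called *cocycles*. The zero vector counts as both. We write $B+f$ and $B-f$ for adding and removing an element.

Besides elementary matroid theory we use the following properties of an arbitrary OM $N$, and their duals [1, Chapter 3].

**(P1)** *Orthogonality.* If $X$ is a cycle and $Y$ is a cocycle, then the products $X_fY_f$ are all zero or take both signs.

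**(P2)** *Conformal circuits.* If $X$ is a cycle and $f\in\underline X$, then there is an oriented circuit $C$ with $f\in\underline C$, $C^+\subset X^+$ and $C^-\subset X^-$.

**(P3)** *Minors.* The cycles of $N\setminus G/H$ are the restrictions of those cycles of $N$ that vanish on $G$. Its cocycles are the restrictions of those cocycles of $N$ that vanish on $H$.

**(P4)** *Elimination.* If $X,X'$ are cycles and $X_eX'_e<0$, then there is a cycle $K$ such that $K_e=0$, $K^+\subset X^+\cup X'^+$, $K^-\subset X^-\cup X'^-$, and $K_f=(X\circ X')_f$ whenever $X_fX'_f\ge 0$.

Given a distinguished element $e$, a signed set $X$ is called *feasible* if $X\ge0$ and $X_e=+1$. The next lemma is standard [3].

**Lemma 1.1 (Farkas lemma).** *Every OM $N$ with a distinguished element $e$ has a feasible circuit or a feasible cocircuit.*

**Proof.** By (P2) it is enough to find a feasible cycle or cocycle. If $e$ is the only element, then it is a loop or a coloop. Otherwise take $f\ne e$ and suppose that $N$ has neither. Then $N\setminus f$ has no feasible cycle, so by induction it has a feasible cocycle. This is the restriction of a cocycle $Y$ of $N$, and necessarily $Y^-=\{f\}$. Dually, $N/f$ gives a cycle $X$ of $N$ with $X_e=+1$ and $X^-=\{f\}$. This contradicts (P1). ∎

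## 2. Symmetry and positive semidefiniteness

We recall the notions of Morris and Todd in the form used in [9]. Let $S=\{s_1,\dots,s_n\}$ and $T=\{t_1,\dots,t_n\}$ be disjoint, and let $E=S\cup T$. The sets $\{s_i,t_i\}$ are called *pairs*. The other element of the pair containing $f$ is denoted by $\bar f$.

**Definition 2.1.** A set is *complementary* if it contains no pair. A signed set is complementary if its support is.

**Definition 2.2.** The *switch* of a signed set $X$ on $E$ is given by
$$(\operatorname{sw}X)_{s_i}=-X_{t_i},\qquad (\operatorname{sw}X)_{t_i}=X_{s_i}.$$
An OM $M$ on $E$ is *bisymmetric* if its oriented circuits are exactly the switches of its oriented cocircuits.

Since $\operatorname{sw}\operatorname{sw}X=-X$ and switching commutes with composition, bisymmetry means that the switch exchanges cycles and cocycles. In particular $M$ and $M^*$ have the same rank, so *a bisymmetric OM has rank $n$*. In [9] a complementary base is also assumed to exist. We shall not need this assumption.

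**Definition 2.3.** A signed set $K$ on $E$ is *sign reversing* if $K_{s_i}K_{t_i}\le0$ for every $i$. It is *strictly sign reversing* if, in addition, one of these products is negative. A bisymmetric OM is *positive semidefinite* if none of its cycles is strictly sign reversing.

**Quadratic programming in OM.** By an *OM-QP* we mean an OM $\hat M$ on $E+e$ such that $M=\hat M\setminus e$ is bisymmetric and positive semidefinite.

**Main Theorem** (Todd [12], in the form of [9]). *For every OM-QP exactly one of the following statements is true.*

(a) *$\hat M$ has a complementary feasible circuit.*

(b) *$\hat M$ has a feasible cocircuit $\hat Y$ with $\underline{\hat Y}\cap S=\emptyset$ or $\underline{\hat Y}\cap T=\emptyset$.*

By (P1) a feasible circuit and a feasible cocircuit cannot both exist. So it remains to prove that one of (a) and (b) holds.

## 3. Proof of the Main Theorem

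The two outcomes of the Farkas lemma will give the two alternatives. We begin with the feasible case.

**Lemma 3.1.** *If $\hat M$ is an OM-QP and $f\in E$, then $\hat M\setminus f/\bar f$ is an OM-QP on the remaining $n-1$ pairs.*

**Proof.** The cycles of $M\setminus f/\bar f$ are the restrictions of the cycles $K$ of $M$ with $K_f=0$. Its cocycles are the restrictions of the cocycles $L$ of $M$ with $L_{\bar f}=0$. The switch exchanges these two families, so the minor is bisymmetric. If the restriction of such a $K$ were strictly sign reversing, then so would be $K$, because $K_f=0$. ∎

**Theorem 3.2.** *If an OM-QP has a feasible cycle, then it has a complementary feasible circuit.*

**Proof.** We use induction on $n$. By (P2) there is a feasible circuit $W$. The set $\underline W-e$ is independent in $M$, so it has at most $n$ elements. If it meets every pair, then it meets every pair exactly once and $W$ is complementary. This includes the case $n=0$.

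Otherwise $W_s=W_t=0$ for some pair $\{s,t\}$. Then $W$ restricts to a feasible cycle of both $\hat M\setminus s/t$ and $\hat M\setminus t/s$. By Lemma 3.1 and induction, both minors have complementary feasible circuits. By (P3) these are restrictions of cycles $X$ and $X'$ of $\hat M$ with $X_s=0$ and $X'_t=0$. Thus $X$ and $X'$ are complementary and positive at $e$, and
$$X^-\subset\{t\},\qquad X'^-\subset\{s\}.$$
If one of them is nonnegative, then (P2) gives the required circuit.

Suppose that $X_t=X'_s=-1$. Eliminating $e$ between $X$ and $-X'$, we get a cycle $K$ of $M$ with $K_s=+1$ and $K_t=-1$. Outside $\{s,t\}$ the set $K^+$ lies in $\underline X$ and the set $K^-$ lies in $\underline X'$. Both supports are complementary, so no pair lies in $K^+$ or in $K^-$. Hence $K$ is strictly sign reversing, a contradiction. ∎

For the infeasible case we need a complementary base.

**Lemma 3.3.** *In a bisymmetric positive semidefinite OM, every independent complementary set is contained in a complementary base.*

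**Proof.** Enlarge the set to a maximal independent complementary set $B$. Suppose that $B$ misses a pair $\{s,t\}$. Then $B+s$ contains an oriented circuit $C$ with $C_s=+1$, and $B+t$ contains an oriented circuit $C'$ with $C'_t=-1$. The cycle $C\circ C'$ is strictly sign reversing, which is impossible. So $|B|=n$, and $B$ is a base. ∎

**Theorem 3.4.** *Every nonnegative cocircuit $Y$ of a bisymmetric positive semidefinite OM is disjoint from $S$ or from $T$.*

**Proof.** The circuit $C=\operatorname{sw}Y$ is nonpositive on $S$ and nonnegative on $T$. So it is sign reversing. As it is not strictly sign reversing, it is complementary.

Suppose that $Y$ meets both $S$ and $T$. Then there are $f\in S$ and $g\in T$, in different pairs, with $C_f=-1$ and $C_g=+1$. Extend $\underline C-g$ to a complementary base $B$, and let $D$ be the fundamental cocircuit with $\underline D\cap B=\{f\}$ and $D_f=+1$. Since $\underline C\subset B+g$, the supports of $C$ and $D$ can meet only in $f$ and $g$. Therefore $D_g=+1$ by (P1).

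The set $B$ contains exactly one element of each pair. So the circuit $K=\operatorname{sw}D$ has its support in $B+\bar f$, and $K_{\bar f}=+1$, $K_{\bar g}=-1$. As $C_{\bar f}=C_{\bar g}=0$, the cycle $C\circ K$ has the following signs.

| | $f$ | $\bar f$ | $g$ | $\bar g$ |
|---|---|---|---|---|
| $C\circ K$ | $-$ | $+$ | $+$ | $-$ |

Its support lies in $B+\bar f+g$, so it contains no other pair. Hence $C\circ K$ is strictly sign reversing, a contradiction. ∎

**Proof of the Main Theorem.** If $\hat M$ has a feasible circuit, then (a) holds by Theorem 3.2. Otherwise it has a feasible cocircuit $\hat Y$ by Lemma 1.1. If $\underline{\hat Y}=\{e\}$, then (b) is clear. If not, then $\underline{\hat Y}-e$ is a circuit of the matroid underlying $\hat M^*/e=M^*$, since contracting an element of a circuit with at least two elements leaves a circuit. So the restriction of $\hat Y$ to $E$ is a nonnegative cocircuit of $M$, and (b) holds by Theorem 3.4. ∎

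Notice that the proof is constructive, since both inductions are finite recursions. It gives no polynomial bound, and it says nothing about the finiteness of the particular pivot rules of [9].

## 4. A modification and a special case

### Sufficient OM

Call an OM $M$ on $E$ *sufficient* if it has no strictly sign reversing cycle, and no cocycle $L$ for which the products $L_{s_i}L_{t_i}$ are all nonnegative and not all zero. This is the OM form, due to Fukuda and Terlaky [8], of a notion of Cottle, Pang and Venkateswaran [5]. The one-case induction also proves the duality theorem of [8] for this class, so its brevity does not come from symmetry.

**Theorem 4.1.** *Let $\hat M$ be an OM on $E+e$ such that $M=\hat M\setminus e$ is sufficient. Then $\hat M$ has a complementary feasible circuit or a complementary feasible cocircuit, but not both.*

**Proof.** The argument of Lemma 3.3 gives an independent set of size $n$ in $M$. With $C'_t=+1$ in place of $C'_t=-1$ it gives one in $M^*$. Hence $M$ has rank $n$. Sufficiency passes to $M\setminus f/\bar f$ by (P3), because the cycles and cocycles that are restricted vanish on one element of the removed pair. So the proof of Theorem 3.2 applies unchanged.

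A feasible cocircuit restricts to a nonnegative cocycle of $M$, and such a cocycle is complementary by sufficiency. Now Lemma 1.1 and (P1) give the result. ∎

The sharper alternative (b) of the Main Theorem can fail for sufficient OMs. Let the cycles of $\hat M$ be the sign vectors of the real solutions of
$$t_1=s_2,\qquad s_1+t_2+e=0.$$
The products $s_1t_1$ and $s_2t_2$ sum to zero on the solution space with $e=0$, and also on its orthogonal complement in $\mathbb R^E$. So $M$ is sufficient. The only feasible cocircuit has support $\{s_1,t_2,e\}$, so neither (a) nor (b) holds. Theorem 3.4 therefore really needs bisymmetry.

### Positive definite OM

A bisymmetric OM is *positive definite* if it has no nonzero sign reversing cycle. The switch of a nonnegative cocycle is sign reversing, so such an OM has no nonzero nonnegative cocycle. If $\hat M\setminus e$ is positive definite, then the only possible feasible cocircuit of $\hat M$ is $\{e\}$. Hence alternative (a) holds unless $e$ is a coloop. In this case Lemma 3.3 and Theorem 3.4 are not needed.
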